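\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\Zu}{Z_{\rm upper}}
\newcommand{\Zl}{Z_{\rm lower}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of strong consistency by the Pythagorean theorem\\
for total least squares with row and column constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an errors-in-variables linear regression model in which some rows and some columns are free of noise. Aishima proved that the constrained total least squares solution and a related projection estimator are strongly consistent for this model. We derive both theorems from one deterministic inequality, which comes from the Pythagorean theorem. For the total least squares solution, the proof never solves the optimization problem and involves no eigenvectors. The projection estimator is covered by appending a few artificial rows to the data. Moreover, the convergence assumptions on the noiseless data are relaxed to a single lower bound.
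\end{abstract}

\section{Introduction}
In a linear regression model with errors in the variables, a matrix $X\in\R^{n\times\ell}$ is estimated from a system $AX\approx B$ in which both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are noisy. Total least squares (TLS)~\cite{GV1980} looks for the smallest correction of the data that makes the system solvable. When the first $j$ rows of $[A\ \ B]$ and the first $k$ columns of $A$ are exact, the correction is confined to the remaining block. This is the constrained TLS (CTLS) problem, whose solution was described by Demmel~\cite{Demmel1987}.

Aishima~\cite{Aishima2023} proved that the CTLS solution converges to $X$ with probability one as $m\to\infty$. The same paper introduces a second estimator, built by the Rayleigh--Ritz procedure, and proves the same property for it. Each proof finds the limit of a suitable Gram matrix and then passes to the limit in its eigenvectors.

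The purpose of this paper is to give a simpler proof of both theorems. The idea is to split the correction into its components inside and outside the range of the noiseless data. Cancelling the noise outside that range already costs almost as much as the whole correction needed for the true parameter. Hence an optimal correction has a small component inside the range. The noise has a small component there too, because the range has dimension at most $n$. These two components determine the estimation error.

Section~\ref{sec:prev} reviews the known proofs. Section~\ref{sec:aim} fixes the model, the estimators and the assumptions. Section~\ref{sec:bound} proves the error bound and the limit theorem that goes with it, and Section~\ref{sec:main} deduces the two consistency theorems. Section~\ref{sec:conclusion} concludes.

\section{Previous study}\label{sec:prev}

\subsection{Consistency without row constraints}
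Gleser~\cite{Gleser1981} proved strong consistency of the ordinary TLS solution from the convergence of $m^{-1}[A\ \ B]^{\top}[A\ \ B]$ and of its eigenspaces. Kukush and Van Huffel~\cite{KV2004} treated weighted TLS by analyzing the objective function that remains once the correction has been eliminated. Shklyar~\cite{Shklyar2018} allows exact columns and needs no upper bound on the noiseless data. His proof normalizes the data and applies perturbation bounds for generalized eigenvectors. His errors need not be identically distributed, but when the noiseless Gram matrix grows linearly in $m$, his strong consistency theorems require more than two moments. Exact rows are not considered there.

\subsection{Consistency with row constraints}
Exact rows were treated by Aishima, first for $k=0$ and $\ell=1$ in~\cite{Aishima2022}, and then in general in~\cite[Theorems~4 and~5]{Aishima2023}. For the CTLS solution, the latter paper removes the upper left block of $A$ by a singular value decomposition and Gaussian elimination. It then computes the limit of a projected Schur complement, expresses part of the solution in Ritz vectors by Demmel's theorem, uses continuity of those vectors, and recovers the other part from normal equations. The projection estimator requires a second limit computation. A later extension to collinear data with exact rows~\cite{Aishima2023b} also goes through Ritz vectors, using the Davis--Kahan theorem.

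Our proof does without these steps, but it borrows several ideas. Comparing the cost of a minimizer with the cost of the true parameter is the classical route to consistency; for TLS see~\cite{KV2004}. Projecting onto the range of the noiseless data serves the same purpose as the normalization in~\cite{Shklyar2018}. Lemma~\ref{lem:noise} amounts to Chow's strong law for weighted sums~\cite{Chow1966,Thrum1987}, and we include a proof by a standard truncation. The artificial rows in Section~\ref{sec:proj} are the data augmentation familiar from ridge regression~\cite{Marquardt1970}. Our contribution is Lemma~\ref{lem:key} and the reduction of both theorems to it.

\section{Problem setting and assumptions}\label{sec:aim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\fro{\cdot}$ for the Frobenius norm, and $\cR(\cdot)$ and $\cN(\cdot)$ for the range and the null space. The symbol $M^{+}$ is the Moore--Penrose inverse, and $[M;N]$ is $M$ stacked on $N$. Eigenvalues $\lambda_i(\cdot)$ are listed in increasing order.

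\subsection{The regression model and the two estimators}
Fix $0\le j<n$, $0\le k\le n$, $X\in\R^{n\times\ell}$, and $A_1\in\R^{j\times n}$ of rank $j$. Put $p=n+\ell-k$. The observation $[A\ \ B]=[C_1;C_2]$ is given by
\begin{align}\label{eq:model}
C_1=[A_1\ \ A_1X],\qquad
C_2=\bar C_2+[0_{(m-j)\times k}\ \ E],\qquad
\bar C_2=[\bar A_2\ \ \bar A_2X],
\end{align}
where $\bar A_2\in\R^{(m-j)\times n}$ is nonrandom and $E\in\R^{(m-j)\times p}$ is the noise.

\begin{assumption}\label{as:E}
The rows of $E$ are the first $m-j$ terms of an i.i.d.\ sequence with mean zero and covariance matrix $\sigma^2I$.
\end{assumption}

Splitting after the $k$th column, write $C_1=[C_{11}\ \ C_{12}]$, $C_2=[C_{21}\ \ C_{22}]$ and $\bar C_2=[C_{21}\ \ \bar C_{22}]$. For a matrix or vector $Z$ with $n+\ell$ rows, $\Zu$ denotes its first $n$ rows, $\Zl$ its last $\ell$ rows, and $\widetilde Z$ its last $p$ rows. The matrix $Y=[X;-I]$ satisfies $C_1Y=0$, $\bar C_2Y=0$ and $\rank\widetilde Y=\ell$.

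The CTLS problem is
\begin{align}\label{eq:ctls}
\min_{W\in\R^{n\times\ell},\ \Delta\in\R^{(m-j)\times p}}\fro{\Delta}
\quad\text{subject to}\quad
\begin{bmatrix}C_{11}&C_{12}\\ C_{21}&C_{22}+\Delta\end{bmatrix}
\begin{bmatrix}W\\-I\end{bmatrix}=0,
\end{align}
and $X_{\rm ctls}$ denotes the component $W$ of any minimizer.

For the projection estimator, let
\begin{align*}
G=C_{22}^{\top}(I-C_{21}C_{21}^{+})C_{22},\qquad
\bar G=\bar C_{22}^{\top}(I-C_{21}C_{21}^{+})\bar C_{22}.
\end{align*}
Equivalently, for $y\in\R^p$,
\begin{align}\label{eq:G}
y^{\top}Gy=\min_{x\in\R^k}\|C_2[x;y]\|^2,\qquad
y^{\top}\bar Gy=\min_{x\in\R^k}\|\bar C_2[x;y]\|^2.
\end{align}
Choose any $\mu\in[\lambda_1(G),\lambda_\ell(G)]$ and put $F=C_2^{\top}C_2-\mu\diag(0_{k\times k},I_p)$. Let the columns of $P$ be an orthonormal basis of $\cN(C_1)$. Let the columns of $U$ be orthonormal eigenvectors of $P^{\top}FP$ for its $\ell$ smallest eigenvalues. The projection estimator is
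\begin{align}\label{eq:hatX}
\widehat X=-\Zu\Zl^{-1},\qquad Z=PU.
\end{align}

\subsection{Assumptions on the noiseless data}
Besides Assumption~\ref{as:E}, the theorem of~\cite{Aishima2023} on $\widehat X$ uses the first of the following conditions, and the theorem on $X_{\rm ctls}$ uses the second. They are Assumptions~4 and~5 of that paper.

\begin{assumption}\label{as:S}
The matrix $m^{-1}\bar C_2^{\top}\bar C_2$ has a limit $\bar S$ with $\rank(P^{\top}\bar SP)=n-j$, and the limit of $m^{-1}C_{21}^{\top}C_{21}$ is positive definite.
\end{assumption}

\begin{assumption}\label{as:T}
We have $C_{11}=0$, the matrix $m^{-1}C_{21}^{\top}\bar C_2$ converges, and the limit of $m^{-1}C_{21}^{\top}C_{21}$ is positive definite. Furthermore, $m^{-1}Q^{\top}\bar GQ$ has a limit $\bar T$ of rank $n-j-k$, where the columns of $Q\in\R^{p\times(p-j)}$ are an orthonormal basis of $\cN(C_{12})$.
\end{assumption}

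We need only a lower bound on
\begin{align*}
s=\min\{\|\bar A_2v\| : A_1v=0,\ \|v\|=1\},
\end{align*}
which measures the size of the data in the directions that the exact rows leave undetermined.

\begin{assumption}\label{as:s}
$\liminf_{m\to\infty}m^{-1/2}s>0$.
\end{assumption}

The only role of the next lemma is to show that our theorems contain those of~\cite{Aishima2023}.

\begin{lemma}\label{lem:as}
Each of Assumptions~\ref{as:S} and~\ref{as:T} implies Assumption~\ref{as:s}.
\end{lemma}
\begin{proof}
Suppose that Assumption~\ref{as:s} fails. Then, along a subsequence, there are unit vectors $z_m\to z$ in $\cN(C_1)$ whose last $\ell$ entries vanish and which satisfy $\|\bar C_2z_m\|=o(\sqrt m)$.

Under Assumption~\ref{as:S}, the zeros of the positive semidefinite form $\bar S$ on $\cN(C_1)$ make up a subspace of dimension $(n+\ell-j)-(n-j)=\ell$. It contains $\cR(Y)$ and $z$, so $z=Yw$ for some $w$. The last $\ell$ entries give $w=0$, contradicting $\|z\|=1$.

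Under Assumption~\ref{as:T}, the zeros of the limit of the forms $m^{-1}\bar G$ on $\cN(C_{12})$ make up a subspace of dimension $(p-j)-(n-j-k)=\ell$. By $C_{11}=0$ and~\eqref{eq:G}, it contains $\cR(\widetilde Y)$ and $\widetilde z$. Hence $\widetilde z=0$ as before, that is, $z=[x;0]$ with $x\in\R^k$. Since $\|C_{21}\|=O(\sqrt m)$,
\begin{align*}
0=\lim m^{-1}C_{21}^{\top}\bar C_2z_m=(\lim m^{-1}C_{21}^{\top}C_{21})\,x.
\end{align*}
Thus $x=0$, which is again a contradiction.
\end{proof}

\begin{remark}\label{rem:reduction}
If $C_{11}\ne0$, then Assumption~\ref{as:T} is imposed in~\cite{Aishima2023} on a reduced model, and this case is covered too. The reduction begins with orthogonal changes of the exact rows and of the first $k$ coordinates, which preserve $s$. It then solves $\rank C_{11}$ of the equations $A_1v=0$ in the form $v=[Lv';v']$, with $L$ independent of $m$, and substitutes this in the other rows. So for $v\in\cN(A_1)$ the reduced matrices satisfy $A_1'v'=0$ and $\bar A_2'v'=\bar A_2v$. As $\|v\|\le(1+\|L\|)\|v'\|$, we get $s\ge s'/(1+\|L\|)$, where $s'$ belongs to the reduced model. Hence Assumption~\ref{as:s} holds for the original model.
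\end{remark}

\section{An error bound using orthogonal projections}\label{sec:bound}
Let $\Pi$ be the orthogonal projection onto $\cR(\bar A_2)=\cR(\bar C_2)$. It is nonrandom and has rank at most $n$. For $Z\in\R^{(n+\ell)\times\ell}$, let $H_Z\in\R^{p\times p}$ be the orthogonal projection onto $\cR(\widetilde Z)$.

\subsection{Deterministic analysis}
Since $C_2Y=E\widetilde Y$, the pair $(W,\Delta)=(X,-EH_Y)$ is feasible for~\eqref{eq:ctls}. We show that any correction that is no larger yields a good estimate of $X$. In this subsection, $E$ in~\eqref{eq:model} is an arbitrary real matrix.

\begin{lemma}[Error bound]\label{lem:key}
Let $\tau\in\R$, and suppose that
\begin{align*}
\varepsilon:=\bigl(\fro{\Pi E}^2+2\ell\,\|E^{\top}E-\tau I\|\bigr)^{1/2}<s/2.
\end{align*}
Let $Z\in\R^{(n+\ell)\times\ell}$ and $\Delta$ satisfy
\begin{align}\label{eq:adm}
\rank\widetilde Z=\ell,\qquad C_1Z=0,\qquad C_2Z+\Delta\widetilde Z=0,\qquad \fro{\Delta}\le\fro{EH_Y}.
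\end{align}
Then $\Zl$ is nonsingular, and $W=-\Zu\Zl^{-1}$ satisfies
\begin{align}\label{eq:bound}
\|W-X\|\le\frac{2\varepsilon}{s-2\varepsilon}\,\|Y\|.
\end{align}
\end{lemma}
\begin{proof}
Put $D=\Zu+X\Zl$. By~\eqref{eq:model}, the two matrix equations in~\eqref{eq:adm} read $A_1D=0$ and
\begin{align}\label{eq:D}
\bar A_2D=-(E+\Delta)\widetilde Z.
\end{align}

First multiply~\eqref{eq:D} by $I-\Pi$. The left side vanishes, so $(I-\Pi)\Delta H_Z=-(I-\Pi)EH_Z$. The Pythagorean theorem gives
\begin{align*}
\fro{EH_Y}^2\ge\fro{\Delta}^2
\ge\fro{\Pi\Delta}^2+\fro{(I-\Pi)\Delta H_Z}^2
=\fro{\Pi\Delta}^2+\fro{EH_Z}^2-\fro{\Pi EH_Z}^2.
\end{align*}
Each of $\fro{EH_Y}^2$ and $\fro{EH_Z}^2$ is a sum of $\ell$ terms $u^{\top}E^{\top}Eu$ with $\|u\|=1$, so they differ by at most $2\ell\|E^{\top}E-\tau I\|$. Therefore $\fro{\Pi\Delta}\le\varepsilon$, and $\|\Pi(E+\Delta)\|\le2\varepsilon$.

Next multiply~\eqref{eq:D} by $\Pi$, which leaves the left side unchanged. Using $A_1D=0$ and $Z=[D;0]-Y\Zl$, we obtain, for every $w\in\R^{\ell}$,
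\begin{align*}
s\|Dw\|\le\|\bar A_2Dw\|\le2\varepsilon\|Zw\|\le2\varepsilon\|Dw\|+2\varepsilon\|Y\|\,\|\Zl w\|.
\end{align*}
If $\Zl w=0$, this forces $Dw=0$, hence $Zw=0$ and $w=0$. So $\Zl$ is nonsingular. Since $D\Zl^{-1}=X-W$, the same inequality gives~\eqref{eq:bound}.
\end{proof}

\subsection{Statistical analysis}
The next lemma shows that $\varepsilon=o(\sqrt m)$ with probability one for the choice $\tau=m\sigma^2$.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:E}, with probability one,
\begin{align}\label{eq:noise}
\|E^{\top}E-m\sigma^2I\|=o(m)\quad\text{and}\quad\fro{\Pi E}^2=o(m).
\end{align}
\end{lemma}
\begin{proof}
The first claim is the strong law of large numbers. For the second, expand $\Pi$ in an orthonormal basis of its range, padded with zero vectors. Then $\fro{\Pi E}^2$ is a sum of $np$ terms $(q^{\top}e)^2$, where $e=(e_i)$ is a column of $E$, and $q$ is a nonrandom vector, depending on $m$, with $\|q\|\le1$.

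Fix a positive integer $t$ and write $e=b+r$, where $b_i=e_i1_{\{|e_i|\le t\}}-\mathbb{E}(e_i1_{\{|e_i|\le t\}})$. The $b_i$ are independent, centered and bounded by $2t$, so
\begin{align*}
\mathbb{E}(q^{\top}b)^4=\sum_iq_i^4\,\mathbb{E}b_1^4+3\sum_{i\ne h}q_i^2q_h^2\,(\mathbb{E}b_1^2)^2\le3(2t)^4.
\end{align*}
Hence $\sum_m m^{-2}(q^{\top}b)^4$ has finite expectation, and $m^{-1/2}q^{\top}b\to0$ with probability one. As $|q^{\top}r|\le\|r\|$, the strong law now gives
\begin{align*}
\limsup_{m\to\infty}m^{-1}(q^{\top}e)^2\le\lim_{m\to\infty}m^{-1}\|r\|^2=\mathbb{E}r_1^2\le\mathbb{E}(e_1^21_{\{|e_1|>t\}})
\end{align*}
with probability one. The right side tends to zero as $t\to\infty$.
\end{proof}

\section{Consistency analysis for the two estimators}\label{sec:main}
By Lemma~\ref{lem:as} and Remark~\ref{rem:reduction}, the two theorems below contain Theorems~5 and~4 of~\cite{Aishima2023}, respectively. In both proofs we fix an outcome for which~\eqref{eq:noise} holds and take $\tau=m\sigma^2$.

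\subsection{The CTLS solution}

\begin{theorem}[Strong consistency of $X_{\rm ctls}$]\label{thm:ctls}
Let Assumptions~\ref{as:E} and~\ref{as:s} hold. With probability one, problem~\eqref{eq:ctls} has a minimizer for all large $m$, and $X_{\rm ctls}\to X$ for every choice of minimizers.
\end{theorem}
\begin{proof}
We have $\varepsilon/s\to0$, so we may assume $\varepsilon<s/2$. Consider the feasible pairs $(W,\Delta)$ with $\fro{\Delta}\le\fro{EH_Y}$. They form a closed set containing $(X,-EH_Y)$. By Lemma~\ref{lem:key} with $Z=[W;-I]$, all of them satisfy~\eqref{eq:bound}. The set is therefore compact, and the minimum is attained. Every minimizer lies in this set, and the right side of~\eqref{eq:bound} tends to zero.
\end{proof}

\subsection{The projection estimator}\label{sec:proj}
Since $\widehat X$ is defined by eigenvectors, we need the textbook principles of Courant--Fischer and Ky Fan~\cite[\S\S4.2--4.3]{HJ2013}: if $M$ is symmetric and $V$ has $\ell$ orthonormal columns, then
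\begin{align}\label{eq:minmax}
\lambda_\ell(M)\le\max_{\|w\|=1}w^{\top}V^{\top}MVw,\qquad
\lambda_1(M)+\dots+\lambda_\ell(M)\le\tr(V^{\top}MV).
\end{align}

\begin{theorem}[Strong consistency of $\widehat X$]\label{thm:proj}
Let Assumptions~\ref{as:E} and~\ref{as:s} hold. With probability one, for every choice of $\mu$ and of the eigenvectors, $\widehat X$ in~\eqref{eq:hatX} is defined for all large $m$, and $\widehat X\to X$.
\end{theorem}
\begin{proof}
In~\eqref{eq:G} we have $C_2[x;y]=\bar C_2[x;y]+Ey$. Since $(I-\Pi)\bar C_2=0$ and $\bar C_2Y=0$,
\begin{align}\label{eq:Gbounds}
y^{\top}Gy\ge\|(I-\Pi)Ey\|^2\quad(y\in\R^p),\qquad
y^{\top}Gy\le\|Ey\|^2\quad(y\in\cR(\widetilde Y)).
\end{align}
With~\eqref{eq:minmax}, this gives $\lambda_1(E^{\top}E)-\fro{\Pi E}^2\le\mu\le\lambda_p(E^{\top}E)$. Hence $\mu=m\sigma^2+o(m)$.

As $\mu\ge\lambda_1(G)\ge0$, we can append $k$ rows to the data and regard them as pure noise:
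\begin{align*}
C_2'=\begin{bmatrix}C_{21}&C_{22}\\ \sqrt\mu\,I_k&0\end{bmatrix}
=\begin{bmatrix}\bar C_2\\0\end{bmatrix}+E',\qquad
E'=\begin{bmatrix}0&E\\ \sqrt\mu\,I_k&0\end{bmatrix}.
\end{align*}
Then $[C_1;C_2']$ is of the form~\eqref{eq:model} with no exact columns and with the same $X$ and $s$. Its projection is $\Pi'=\diag(\Pi,0)$. From $\fro{\Pi'E'}=\fro{\Pi E}$ and $E'^{\top}E'=\diag(\mu I_k,E^{\top}E)$, the quantity $\varepsilon$ for these data is again $o(\sqrt m)$.

Let $Z$ be as in~\eqref{eq:hatX}, and let the columns of $V$ be an orthonormal basis of $\cR(Y)\subset\cN(C_1)$. Applying~\eqref{eq:minmax} to $P^{\top}FP$ and $P^{\top}V$ gives $\tr(Z^{\top}FZ)\le\tr(V^{\top}FV)$. Because $C_2'^{\top}C_2'=F+\mu I$, it follows that
\begin{align*}
\fro{C_2'Z}\le\fro{C_2'V}=\fro{E'VV^{\top}}.
\end{align*}
For the enlarged data, $\widetilde Z=Z$ and $H_Y=VV^{\top}$. So $Z$ and $\Delta=-C_2'ZZ^{\top}$ satisfy~\eqref{eq:adm}, and Lemma~\ref{lem:key} completes the proof.
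\end{proof}

\begin{remark}
Lemma~\ref{lem:key} also applies directly to the formula by which $X_{\rm ctls}$ is computed in~\cite{Aishima2023} when $C_{11}=0$. That formula is $-\Zu\Zl^{-1}$ with $Z=[-C_{21}^{+}C_{22}\widetilde Z;\widetilde Z]$, where $\widetilde Z$ consists of orthonormal Ritz vectors of $G$ on $\cN(C_{12})$ for the $\ell$ smallest Ritz values. For $\Delta=-C_2Z\widetilde Z^{\top}$, inequalities~\eqref{eq:minmax} and~\eqref{eq:Gbounds} give $\fro{\Delta}^2=\tr(\widetilde Z^{\top}G\widetilde Z)\le\fro{EH_Y}^2$, so~\eqref{eq:adm} holds.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Both consistency theorems of~\cite{Aishima2023} follow from Lemma~\ref{lem:key}, which applies the projections $I-\Pi$ and $\Pi$ to the constraint~\eqref{eq:D}. The exact rows enter only through the definition of $s$, and the exact columns only through the passage from $Z$ to $\widetilde Z$, so neither has to be eliminated. The only limit theorem taken as known is the strong law of large numbers for i.i.d.\ variables.

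The argument also gives somewhat more than the original statements. The noise still needs only two moments, while the normalized Gram matrix of the noiseless data need not converge or even stay bounded. In addition, \eqref{eq:bound} is an explicit error bound at finite $m$, and it holds for every feasible point whose cost does not exceed that of the true parameter.

\end{document}
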